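# On Local Relaxations for Directed Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the directed Steiner tree problem, a root must be connected to $k$ terminals at minimum weight. Zosin and Khuller showed that the flow relaxation has integrality gap $\Omega(\sqrt k)$, and reported that each strengthening they tried had a similar gap. We prove a theorem of this kind for all *local* relaxations. These place $d$ variables on each edge, recording arbitrary functions of the set of terminals below the edge and of the way this set branches. They impose the exact convex hull at every vertex.

For $d\ge k$, a single instance gives all such relaxations a gap of $\Omega(\sqrt{k/\log d})$, even if the functions are chosen after seeing the instance. For $6k\le d\le 2^k$ this is optimal up to a factor $O(\log^{3/2}(2k/\log d))$. This range runs from the size of the flow relaxation to that of the exact Dreyfus–Wagner program. Common-flow variables for all sets of at most $t$ terminals leave a gap of $\Omega(\sqrt{k/t})$. For $d$ polynomial in $k$, we also give graphs of depth seven whose gap is polynomial in the number of vertices.

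## 1 Introduction

An instance of the directed Steiner tree problem consists of a digraph $G=(V,E)$ on $n$ vertices, nonnegative edge weights $w$, a root $r$ and a set $S$ of $k$ terminals. The task is to buy a cheapest set of edges through which $r$ reaches every terminal. A ratio of $O(k^\epsilon)$ is achievable in polynomial time for each fixed $\epsilon>0$ [2, 13].

The flow relaxation does much worse. Zosin and Khuller [14] gave a graph on which its gap is $\Omega(\sqrt k)$, and Li and Laekhanukit [8] obtained a gap of $\Omega(n^{0.0418})$. A comment at the end of [14] considers repairing the relaxation by adding constraints, and reports a comparable example for every repair the authors thought of. We ask whether this was unavoidable.

The flow relaxation has $k+1$ variables on each edge, and each of its constraints involves only the edges at one vertex. There are many ways to strengthen it while keeping this form. Polzin and Vahdati Daneshmand [10, 11] add variables for the *common flow* of several terminals. With a variable for every set of terminals one can express the exact dynamic program of Dreyfus and Wagner [3] (see [9] for the general principle). One could also record how many terminals lie below an edge, or a hash value of their set. In Section 2 we allow any $d$ such quantities, together with all the constraints that hold among them at a vertex. We call $d$ the *width*. Our results are as follows.

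- For $d\ge k$, one instance forces a gap of $\Omega(\sqrt{k/\log d})$ on every local relaxation of width $d$ (Theorem 5.1). Thus $2^{k^{o(1)}}$ variables per edge do not improve the exponent $1/2$, and a polylogarithmic gap needs $2^{k/\mathrm{polylog}\,k}$ of them.
- Common flows for all sets of at most $t$ terminals leave a gap of $\Omega(\sqrt{k/t})$. This stays true if we add all valid inequalities, local or not, of every subproblem with $t$ terminals (Theorem 5.1 and Lemma 4.4).
- For $6k\le d\le 2^k$, some local relaxation of width at most $d$ matches the first bound up to a factor $O(\log^{3/2}(2k/\log d))$ (Corollary 5.1).
- For each constant $C$, there are graphs of depth seven with $n=k^{O(1)}$ on which all local relaxations of width $k^C$ have gap $n^{\Omega(1)}$. The exponents depend on $C$ (Theorem 5.2).

Stronger relaxations have previously been studied by total size and by number of lifting rounds. On $\ell$-level graphs, $O(\ell)$ rounds give gap $O(\ell\log k)$ [6, 12]. Hajiaghayi and Yun [7] show that this many rounds are necessary. They also show that cost-independent linear and semidefinite formulations of polynomial size cannot achieve ratio $n^{o(1)}$. Belgi and Nutov [1] determine how many rounds of several hierarchies give a polylogarithmic gap on unit-cost graphs of restricted height.

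Our bounds are incomparable with these. A local relaxation may have arbitrarily many inequalities, and its variables may depend on the weights. It has no variables indexed by several distant vertices, and such variables do give gap $O(j^3k^{1/j})$ at size $n^{j+O(1)}$ [7]. We know of no earlier bound that keeps the exponent $1/2$ for local relaxations, even with common flows of pairs alone.

The idea of the construction is the following. In the graph of [14], the commodities that share a costly edge arrive at it separately, and pair variables detect this. In our graph they travel as a group. At certain edges, however, the two endpoints disagree about which group is being carried, although they agree on the value of every variable. A linear code hides the disagreement from the common flows, and Forster's bound on sign rank [5] hides it from all other variables. After several such edges, almost the whole group has been replaced by terminals that an actual tree has already reached. We arrange the replacements as in a countercurrent heat exchanger, so that they cost only a constant factor in the gap.

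## 2 Local Relaxations

We assume, as we may, that no edge enters $r$, no edge leaves a terminal, and every vertex is reachable from $r$. A *tree* is an out-branching rooted at $r$ whose leaves are terminals. Its *density* is its weight divided by its number of terminals.

Let $\mathrm{cost}(v,Q)$ be the least weight of an edge set through which $v$ reaches all of $Q\subseteq S$, or $\infty$ if there is none. Let $OPT=\mathrm{cost}(r,S)$. We write $\log$ for the binary logarithm and $[m]$ for $\{1,\dots,m\}$.

**Definition 2.1.** A *profile* is a laminar family $H$ of nonempty subsets of $S$ that is either empty, or contains its union $N(H)$ and all singletons of $N(H)$. Let $H_1,\dots,H_p$, with $p\ge1$, be nonempty profiles with disjoint unions. Their *join* is
$$H_1\cup\dots\cup H_p\cup\{N(H_1)\cup\dots\cup N(H_p)\}.$$
The profile consisting of $N$ and its singletons is denoted $\mathrm{star}(N)$.

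A profile with $|N(H)|\ge2$ is, in exactly one way, the join of two or more profiles, called its *children*. In a tree, each edge has a set of terminals below it. The profile of an edge $e$ is the family of these sets for $e$ and the edges below $e$. Edges outside the tree have the empty profile.

**Definition 2.2.** A *pattern* at $v$ labels each edge at $v$ with a profile. The labels of outgoing edges must have disjoint unions, and the following must hold.

- If $v=r$, these unions cover $S$.
- If $v\in S$, exactly one incoming label is nonempty, and it is $\mathrm{star}(\{v\})$.
- Otherwise, either all labels are empty, or exactly one incoming label is nonempty and it is the join of the nonempty outgoing labels.

**Definition 2.3.** A *feature* is a real function on profiles that vanishes on the empty profile. Let $x$ be the feature equal to $1$ on all nonempty profiles. For a finite set $\mathcal F\ni x$ of features, the *local relaxation* has a variable $\varphi(e)$ for each $\varphi\in\mathcal F$ and $e\in E$.

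A pattern with labels $H_e$ gives the vector $(\varphi(H_e))_{\varphi,e}$. At every vertex, the variables on the incident edges must lie in the convex hull of these vectors. The objective is to minimize $\sum_e w(e)x(e)$. We denote the optimum by $LP(\mathcal F)$ and call $|\mathcal F|$ the *width*.

A tree spanning $S$ induces a pattern at each vertex, so $LP(\mathcal F)\le OPT$. To give a feasible solution, it suffices to choose a random pattern at each vertex so that the two ends of every edge agree on the expectation of every feature.

For nonempty $R\subseteq S$, let $f_R(H)$ be $1$ if $R\subseteq N(H)$ and $0$ otherwise. This is the common flow of $R$. Put
$$\mathcal F_t=\{x\}\cup\{f_R:1\le |R|\le t\}.$$
The relaxation for $\mathcal F_1$ implies flow conservation and $f_{\{i\}}(e)\le x(e)$. It is therefore at least as strong as the flow relaxation.

The next lemma extends the node potentials of [14].

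**Lemma 2.1.** *Let $\beta\ge0$, and for each vertex $v$ let $P_v$ lie in the linear span of $\mathcal F$. Suppose that*

1. *$P_v(H)\le\sum_iP_v(H_i)$ whenever $H$ is the join of the $H_i$;*
2. *$P_u(H)\le P_v(H)+\beta w(u,v)$ for every edge $(u,v)$ and nonempty $H$;*
3. *$P_i(\mathrm{star}(\{i\}))\le0$ for every terminal $i$.*

*Then $\min\{P_r(H):N(H)=S\}\le\beta\, LP(\mathcal F)$.*

*Proof.* Fix an optimal solution. Write $P_v$ as a combination of features, and let $P_v(e)$ be the same combination of the variables on $e$. For $e=(u,v)$, condition 2 and convexity give $P_u(e)-P_v(e)\le\beta w(e)x(e)$. Summing over the edges,
$$\sum_v\Big(\sum_{e\text{ leaves }v}P_v(e)-\sum_{e\text{ enters }v}P_v(e)\Big)\le\beta\, LP(\mathcal F).$$
For $v\ne r$, the bracket is nonnegative on every pattern by conditions 1 and 3, and hence on their convex hull. For $v=r$, it is at least the stated minimum by condition 1. ∎

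**Lemma 2.2.** *If $\mathcal F\supseteq\mathcal F_t$ and $|R|\le t$, then $\mathrm{cost}(r,R)\le LP(\mathcal F)$. In particular $LP(\mathcal F_k)=OPT$.*

*Proof.* The features $f_Q$ with $\emptyset\neq Q\subseteq R$ span all functions of $N(H)\cap R$ that vanish on the empty set. Apply Lemma 2.1 with $\beta=1$ and $P_v(H)=\min\{\mathrm{cost}(v,N(H)\cap R),\,OPT\}$. ∎

## 3 Finding Low Density Trees

We first show what a given width can achieve. The features group the terminals from the leaves upward, in the spirit of height reduction [13].

Fix $1\le t\le k$ and let $b=\lceil\sqrt{k/t}\,\rceil$. For each profile $H$ we define a counter $q(H)$ and a family $\mathcal P(H)$ of at most $b$ disjoint *pieces*. Each piece is a nonempty set of at most $t$ terminals.

The empty profile has no pieces, and $\mathrm{star}(\{i\})$ has the single piece $\{i\}$. Both have counter $0$. For any other profile, proceed as follows.

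1. Pool the pieces of its children and add their counters.
2. While two pieces have total size at most $t$, merge two such pieces, chosen by a fixed rule.
3. If more than $b$ pieces remain, drop all of them and increase the counter by one.

Let $A(H)$ be the set of terminals of $N(H)$ that lie in no piece. When pieces are dropped, any two of them have total size greater than $t$. Each drop thus adds more than $bt/2$ terminals to $A(H)$, and so $q(H)\le 2k/(bt)$.

Let $\mathcal F_t^*$ consist of $\mathcal F_t$, the counter $q$, and the indicators of $Q\in\mathcal P(H)$ for $1\le|Q|\le t$. Its width is at most $2\sum_{j=0}^t\binom kj\le2(ek/t)^t$.

**Theorem 3.1.** *Every nonempty $U\subseteq S$ has a nonempty subset $Q$ with*
$$\frac{\mathrm{cost}(r,Q)}{|Q|}\le4\sqrt{k/t}\cdot\frac{LP(\mathcal F_t^*)}{|U|}.$$

*Proof.* Let $z$ be the least value of the left side. For $Q\subseteq S$ define
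$$p(v,Q)=\min_{Q'\subseteq Q\cap U}\big\{\mathrm{cost}(v,Q')+z(|Q\cap U|-|Q'|)\big\}.$$
This function is finite and subadditive on disjoint sets. It satisfies $p(i,\{i\})=0$ for terminals $i$, and $p(u,Q)\le p(v,Q)+w(u,v)$ for edges $(u,v)$. By the choice of $z$ we have $p(r,Q)=z|Q\cap U|$. If $\delta(v)$ is the distance from $r$ to $v$, it follows that
$$p(v,Q)\ge z|Q\cap U|-\delta(v).\tag{1}$$

Set
$$P_v(H)=\sum_{Q\in\mathcal P(H)}p(v,Q)+z|A(H)\cap U|-q(H)\delta(v).$$
This lies in the span of $\mathcal F_t^*$, since $|A(H)\cap U|=\sum_{i\in U}f_{\{i\}}(H)-\sum_{Q\in\mathcal P(H)}|Q\cap U|$.

We check the conditions of Lemma 2.1. Step 1 adds the potentials of the children. Step 2 cannot increase the sum, by subadditivity. Step 3 cannot increase it either, by subadditivity and (1) applied to the union of the pieces. This proves condition 1. Condition 3 is immediate. For an edge $(u,v)$,
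$$P_u(H)-P_v(H)\le b\,w(u,v)+q(H)(\delta(v)-\delta(u))\le\Big(b+\frac{2k}{bt}\Big)w(u,v).$$
So condition 2 holds with $\beta=4\sqrt{k/t}$. Finally, $P_r(H)=z|U|$ whenever $N(H)=S$. ∎

**Theorem 3.2.** *$OPT=O\big(\sqrt{k/t}\,\log(2k/t)\big)\cdot LP(\mathcal F_t^*)$.*

*Proof.* While the set $U$ of unreached terminals has more than $\sqrt{kt}$ elements, connect the set $Q$ given by Theorem 3.1. The fractions $|Q|/|U|$ sum to at most $1+\ln\sqrt{k/t}$. Split the remaining terminals into at most $\lceil\sqrt{k/t}\,\rceil$ sets of size at most $t$, and connect each by Lemma 2.2. ∎

## 4 Integrality Gap

Both of our examples come from one construction. We think of a permutation $\sigma$ of $S$ as putting terminal $\sigma(z)$ into *slot* $z$. Permutations are composed from right to left.

**Definition 4.1.** A *$(t,\alpha)$-scheme* consists of

- a group $\Gamma$ of permutations of $S$;
- a partition $S=J\cup B_1\cup\dots\cup B_g$ with $g\geq 1$ and all $B_h$ nonempty, and sets $X_h$ with $J\cup B_h\subseteq X_h\subseteq S$;
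- finite binary vector spaces $W'\subsetneq W$, with $D=|W/W'|$;
- homomorphisms $\pi_{h,j}:W\to\Gamma$ for $h\in[g]$ and $j\in[L]$, whose values fix every slot outside $X_h$.

We require two properties.

**(A)** For all $h,j$, every $y\in W$ and every set of at most $t$ slots, there is a $y'\in W'$ such that $\pi_{h,j}(y')$ and $\pi_{h,j}(y)$ agree on those slots.

**(B)** $|J|\le k/\alpha$, and for all $h$ and all $y_1,\dots,y_L\in W\setminus W'$,
$$\big|\pi_{h,1}(y_1)\cdots\pi_{h,L}(y_L)(B_h)\setminus J\big|\le\frac{k}{\alpha g}.$$

Let $\Omega_h$ be the set of restrictions to $X_h$ of members of $\Gamma$. A uniform member of $\Gamma$ restricts to a uniform member of $\Omega_h$. Right multiplication by $\pi_{h,j}(y)$ permutes $\Omega_h$. Let $\Lambda$ be the set of nonzero linear functionals on $W/W'$, which we also regard as functionals on $W$.

Besides the root and the terminals, the graph of a scheme has these nodes:

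1. a node $a_\psi$ for each restriction $\psi$ to $J$ of a member of $\Gamma$;
2. nodes $v_{h,j,\sigma}$ and $c_{h,\sigma}$ for $h\in[g]$, $0\le j\le L$ and $\sigma\in\Omega_h$;
3. a *tail* and a *head* for each tuple $(h,j,\sigma,\lambda,\varepsilon)$ with $h\in[g]$, $j\in[L]$, $\sigma\in\Omega_h$, $\lambda\in\Lambda$ and $\varepsilon\in\{0,1\}$.

Its edges are as follows:

1. from $r$ to each $a_\psi$, of weight $k$;
2. from $a_\psi$ to each terminal of $\psi(J)$, and to each $v_{h,0,\sigma}$ with $\sigma|_J=\psi$, of weight $0$;
3. for each tuple $(h,j,\sigma,\lambda,\varepsilon)$, the following edges of weight $0$:
   - an *exchange* from the tail to the head,
   - an edge from $v_{h,j-1,\sigma\pi_{h,j}(y)}$ to the tail whenever $\lambda(y)=\varepsilon$,
   - an edge from the head to $v_{h,j,\sigma\pi_{h,j}(y)}$ whenever $\lambda(y)\ne\varepsilon$;
4. a *bypass* from $v_{h,j-1,\sigma}$ to $v_{h,j,\sigma}$, of weight $\alpha k$;
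5. from $v_{h,L,\sigma}$ to $c_{h,\sigma}$, of weight $k/g$;
6. from $c_{h,\sigma}$ to each terminal of $\sigma(B_h)$, of weight $0$.

Repeated edges are kept once. The graph is acyclic, has depth $3L+4$, and has $O(k+LD\sum_h|\Omega_h|)$ vertices. It does not depend on any choice of features.

To route a fractional solution we use the following theorem of Forster [5]. If $M$ is an $a\times b$ matrix with entries $\pm1$, and a real matrix $M'$ satisfies $M_{ij}M'_{ij}>0$ for all $i,j$, then $\mathrm{rank}\,M'\ge\sqrt{ab}/\|M\|$. Here $\|M\|$ is the spectral norm.

**Lemma 4.1.** *For every $\Phi:W/W'\to\mathbb R^d$ there are nonnegative functions $\rho$ and $\xi_\lambda$ $(\lambda\in\Lambda)$ on $W/W'$ such that $\rho+\sum_\lambda\xi_\lambda=1$ pointwise,*
$$\sum_{C:\lambda(C)=0}\xi_\lambda(C)\,(1,\Phi(C))=\sum_{C:\lambda(C)=1}\xi_\lambda(C)\,(1,\Phi(C))\quad\text{for all }\lambda\in\Lambda,\tag{2}$$
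*and $\sum_C\rho(C)\le(d+1)^2$. If $d=0$ we can take $\rho=0$.*

*Proof.* For $d=0$, let one $\xi_\lambda$ be identically $1$.

In general, the nonnegative solutions of the equations form a compact set, which contains the solution $\rho=1$. Take a solution minimizing $\sum_C\rho(C)$. Let $Z$ be the support of $\rho$, and suppose that it is nonempty.

For each $\lambda$, the convex hulls of $\Phi(Z\cap\lambda^{-1}(0))$ and $\Phi(Z\cap\lambda^{-1}(1))$ are disjoint. Otherwise we could move a small multiple of the coefficients of a common point from $\rho$ to $\xi_\lambda$, preserving (2). Hence some affine function on $\mathbb R^d$ has sign $(-1)^{\lambda(C)}$ at $\Phi(C)$ for all $C\in Z$. The same holds for $\lambda=0$, using a constant.

The $D\times|Z|$ matrix $M_{\lambda,C}=(-1)^{\lambda(C)}$ is therefore the sign pattern of a matrix of rank at most $d+1$. Its columns are orthogonal, so $\|M\|=\sqrt D$. Forster's theorem gives $\sqrt{|Z|}\le d+1$. Since $\rho\le1$, the lemma follows. ∎

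**Lemma 4.2.** *In the graph of a $(t,\alpha)$-scheme, $LP(\mathcal F_t)\le2k$. For every set $\mathcal F'$ of $d$ features,*
$$LP(\mathcal F_t\cup\mathcal F')\le2k+\alpha k\cdot gL\,\frac{(d+1)^2}{D}.$$

*Proof.* Put $\mu_h=1/|\Omega_h|$, and let $H_{h,\tau}=\mathrm{star}(\tau(B_h))$ for $\tau\in\Omega_h$.

*Masses.* Fix $h$, $j$ and $\sigma\in\Omega_h$. For a coset $C\in W/W'$, let $\nu_C$ be the distribution of $\sigma\pi_{h,j}(y)$ for uniform $y\in C$. Apply Lemma 4.1 to
$$\Phi(C)=\big(\mathbb E_{\tau\sim\nu_C}\,\varphi(H_{h,\tau})\big)_{\varphi\in\mathcal F'}.$$
For the tuple $(h,j,\sigma,\lambda,\varepsilon)$, give the edge from $v_{h,j-1,\tau}$ to the tail the mass
$$\frac{\mu_h}{D}\sum_{C:\lambda(C)=\varepsilon}\xi_\lambda(C)\nu_C(\tau).$$
Give the edge from the head to $v_{h,j,\tau}$ the corresponding sum over $\lambda(C)\ne\varepsilon$. Add $\frac{\mu_h}D\sum_C\rho(C)\nu_C(\tau)$ to the mass of the bypass leaving $v_{h,j-1,\tau}$.

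Do this for every $\sigma$. The total mass leaving $v_{h,j-1,\tau}$ and the total mass entering $v_{h,j,\tau}$ are then both
$$\mu_h\sum_\sigma\Pr_{y\in W}[\sigma\pi_{h,j}(y)=\tau]=\mu_h.$$
For fixed $h$ and $j$, the bypasses have total mass at most $(d+1)^2/D$, and mass $0$ if $d=0$. Give mass $\mu_h$ also to the edge entering $v_{h,0,\tau}$ and to the edge leaving $v_{h,L,\tau}$.

*Patterns.* We now choose a random pattern at each vertex. Labels that are not mentioned are empty.

- At $r$ and the nodes $a_\psi$, draw a uniform $\gamma\in\Gamma$ and let $a=a_{\gamma|_J}$. Label the edge from $a$ to each $i\in\gamma(J)$ with $\mathrm{star}(\{i\})$. For each $h$, label the edge from $a$ to $v_{h,0,\tau}$ with $H_{h,\tau}$, where $\tau=\gamma|_{X_h}$. Label $(r,a)$ with the join of these labels.
- At $v_{h,j,\tau}$, with probability $\mu_h$ choose one incoming and one outgoing edge, each in proportion to mass. Label both with $H_{h,\tau}$.
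- At a tail, choose at most one incoming edge, each with probability equal to its mass. These masses sum to at most $\mu_h$. If the chosen edge comes from $v_{h,j-1,\tau}$, label it and the exchange with $H_{h,\tau}$. At a head, do the same with the outgoing edges.
- At $c_{h,\tau}$, with probability $\mu_h$ label the incoming edge with $H_{h,\tau}$ and the edge to each $i\in\tau(B_h)$ with $\mathrm{star}(\{i\})$.
- At a terminal $i$, draw a uniform $\gamma\in\Gamma$. Use the edge from $a_{\gamma|_J}$ if $i\in\gamma(J)$, and the edge from $c_{h,\gamma|_{X_h}}$ if $i\in\gamma(B_h)$.

*Agreement.* On every edge other than an exchange, both ends give the label the same distribution. On the exchange of $(h,j,\sigma,\lambda,\varepsilon)$, equation (2) says that the ends agree on $x$ and on $\mathcal F'$. For $f_R$ with $|R|\le t$, it then suffices to show that $\Pr_{\tau\sim\nu_C}[R\subseteq\tau(B_h)]$ does not depend on $C$.

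This probability is zero unless $R=\sigma(R')$ for some $R'\subseteq X_h$. Write $\pi=\pi_{h,j}$. Since $\pi(y)$ is its own inverse, the event is $\pi(y)(R')\subseteq B_h$. Let $C=y_0+W'$. By (A), choose $y_0'\in W'$ such that $\pi(y_0')$ and $\pi(y_0)$ agree on $R'$. Then $\pi(y'+y_0)$ and $\pi(y'+y_0')$ agree on $R'$ for every $y'\in W'$. So the probability for $C$ equals the probability for $W'$.

*Cost.* The edges leaving $r$ contribute $k$. The edges entering the nodes $c_{h,\tau}$ contribute $k/g$ for each $h$. The bypasses contribute at most the remaining term. ∎

The count in the next lemma is the one used in [14], in the form given in [8, Lemma 3.1].

**Lemma 4.3.** *In the graph of a $(t,\alpha)$-scheme, every tree has density at least $\alpha$.*

*Proof.* This is clear for a tree that contains a bypass. Let $T$ contain no bypass, $n_1$ of the nodes $a_\psi$ and $n_2$ of the nodes $c_{h,\tau}$. Its weight is $n_1k+n_2k/g$.

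The path in $T$ to a node $c_{h,\tau}$ begins $r,a_\psi,v_{h,0,\sigma}$ with $\sigma|_J=\psi$, and then crosses $L$ exchanges. The $j$th crossing multiplies the last index on the right by $\pi_{h,j}(y+y')$, where $\lambda(y)\ne\lambda(y')$ for some $\lambda\in\Lambda$. In particular $y+y'\notin W'$.

Thus $\tau=\sigma\pi$ for a product $\pi$ of the kind in (B), and
$$|\tau(B_h)\setminus\psi(J)|=|\pi(B_h)\setminus J|\le k/(\alpha g).$$
Hence $T$ has at most $n_1k/\alpha+n_2k/(\alpha g)=w(T)/\alpha$ terminals. ∎

The fractional solution is also globally consistent on any $t$ terminals.

**Lemma 4.4.** *Take the solution of Lemma 4.2 and a nonempty set $R$ of at most $t$ terminals. There is a random tree with terminal set $R$ in which each nonempty $Q\subseteq R$ lies below each edge $e$ with probability $f_Q(e)$. This tree uses $e$ with probability at most $x(e)$.*

*Proof.* Call $N(H)\cap R$ the *trace* of a label $H$. By inclusion–exclusion, the values $f_Q(e)$ determine the distribution of the trace on $e$. It is therefore the same at both ends.

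Draw a pattern at $r$. Whenever an edge $(u,v)$ receives a nonempty trace, draw a pattern at $v$ conditioned on that edge having that trace. The edges with nonempty trace form a tree with terminal set $R$. Indeed, they enter one node $a_\psi$, follow at most one path to a node $c_{h,\tau}$ for each $h$, and enter each terminal of $R$ once.

By induction in topological order, each pattern with nonempty incoming trace is drawn with its prescribed probability. So the trace on every edge has its prescribed distribution. ∎

## 5 Constructing the Schemes

We need a standard random linear code.

**Lemma 5.1.** *For every integer $\theta\ge1$ there are subspaces $W'\subset W\subset\mathbb F_2^{128\theta}$, of dimensions $11\theta$ and $16\theta$, with the following properties. Every nonzero word of $W$ has at least $32\theta$ ones. The projection of $W'$ to any $\theta$ coordinates is onto.*

*Proof.* Take a uniform binary $16\theta\times128\theta$ matrix. Let its rows span $W$, and let its first $11\theta$ rows span $W'$. By Hoeffding's inequality, some nontrivial combination of rows has fewer than $32\theta$ ones with probability at most $2^{16\theta}e^{-16\theta}<0.01$. Some nonempty set of at most $\theta$ columns sums to zero in the first $11\theta$ rows with probability at most $(128e)^\theta2^{-11\theta}<0.2$. A matrix avoiding both events has all the required properties. ∎

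**Theorem 5.1.** *There is a constant $c_0>0$ such that, for all integers $1\le t\le c_0k$, there is an acyclic instance with $k$ terminals, $k^{O(\sqrt{kt})}$ vertices and depth $O(\log(k/t))$ in which:*

1. *every tree has density $\Omega(\sqrt{k/t})$, so $OPT=\Omega(k\sqrt{k/t})$;*
2. *$LP(\mathcal F_t)\le2k$;*
3. *if $t\ge\log k$, then $LP(\mathcal F_t\cup\mathcal F')\le3k$ for every set $\mathcal F'$ of at most $2^t$ features.*

*Proof.* Let $u=400t$, and let $m$ be the largest integer with $44u4^m\le k$. For small enough $c_0$ we have $m\ge6$. Put
$$\alpha=2^m,\qquad b=\lceil u\alpha/m\rceil,\qquad s=bm,\qquad g=\lfloor k/s\rfloor-21.$$
Then $\alpha=\Theta(\sqrt{k/t})$, $u\alpha\le s\le2u\alpha$ and $k\ge22s\alpha$.

Let $B_1,\dots,B_g$ be disjoint sets of $s$ slots, and let $J$ be the rest. Then
$$21s\le|J|<22s\le k/\alpha\qquad\text{and}\qquad u\le k/(\alpha g).$$
Let $\Gamma$ be the full symmetric group and $X_h=J\cup B_h$. Take $W'$ and $W$ from Lemma 5.1 with $\theta=t$, so that $D=2^{5t}$.

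*The permutations.* We use the same arrangement for every $h$. Take $b$ grids, each with $m$ rows and $21m$ columns. Identify the $s$ rows with the slots of $B_h$, and the $21s$ columns with distinct slots of $J$. Cell $(p,q)$ of a grid stands for the transposition of its row slot and its column slot. Its *stage* is $p+q-1$. There are $L=22m-1$ stages, and the transpositions of one stage are disjoint.

Give each cell an independent uniform color in $[128t]$. Let $\pi_{h,j}(y)$ be the product of the cells of stage $j$ at whose color $y$ has a one. This is a homomorphism. The image of a slot depends on at most one coordinate of $y$, so Lemma 5.1 gives (A).

*Property (B).* Fix nonzero $y_1,\dots,y_L\in W$. Call a cell of stage $j$ *active* if $y_j$ has a one at its color. Cells are active independently, each with probability at least $1/4$.

Place a token in each row slot and apply the active transpositions stage by stage. A token *survives* if it ends in a row slot. The tokens are moved by the inverse of $\pi=\pi_{h,1}(y_1)\cdots\pi_{h,L}(y_L)$. So the number of survivors is
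$$|\pi^{-1}(B_h)\cap B_h|=|B_h\cap\pi(B_h)|=|\pi(B_h)\setminus J|.$$

A token that leaves cell $(p,q)$ in the row slot next meets cell $(p,q+1)$. One that leaves in the column slot next meets $(p+1,q)$. It stays where it is once it passes the boundary of the grid.

A survivor therefore has a *route* $p_0\le p_1\le\dots\le p_{21m}$ in $[m]$. Here $p_0$ is its initial row and $p_q$ is the row in which it leaves column $q$. Each grid has $\binom{22m}{m-1}\le(22e)^m$ possible routes.

A route has at least $20m$ indices $q$ with $p_{q-1}=p_q$. At each of these, the token occupies the row slot both before and after cell $(p_q,q)$, so that cell is inactive. Two survivors cannot share such a cell, since a slot holds only one token.

If there are at least $u$ survivors, there are thus $u$ routes whose sets of such cells are disjoint and entirely inactive. We have $22e(3/4)^{20}<1/4$ and $b\le2u2^m/m$. So this event has probability at most
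$$\frac{\big(b(22e)^m\big)^u}{u!}\Big(\frac34\Big)^{20mu}\le\Big(\frac{eb}{u4^m}\Big)^u\le\Big(\frac{2e}{m2^m}\Big)^u\le2^{-400tm}.$$
There are at most $2^{16tL}<2^{352tm}$ sequences $y_1,\dots,y_L$. Some coloring therefore leaves fewer than $u$ survivors for all of them. We fix this coloring, and (B) holds.

*Conclusion.* Lemmas 4.3 and 4.2 give statements 1 and 2. If $t\ge\log k$ and $d\le2^t$, then $(d+1)^2/D\le4/k^3$. Since $\alpha g\le k$ and $L\le k$, the last term in Lemma 4.2 is at most $4$. This gives statement 3. The size bound follows from $|\Omega_h|\le k^{23s}$ and $s=O(\sqrt{kt})$. ∎

**Corollary 5.1.** *Let $6k\le d\le2^k$ and $\kappa=k/\log d$. Among local relaxations of width at most $d$, the least worst-case gap on instances with $k$ terminals is*
$$\Omega(\sqrt\kappa)\qquad\text{and}\qquad O\big(\sqrt\kappa\,\log^{3/2}(2\kappa)\big).$$
*The lower bound needs only $d\ge k$, and holds even if the features depend on the instance.*

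*Proof.* For the lower bound, use Theorem 5.1 with $t=\lceil\log d\rceil$. If $t>c_0k$, then $\kappa$ is bounded and there is nothing to prove.

For the upper bound, take the largest $t\le k$ with $2(ek/t)^t\le d$. Then $1\le t<k$. Let $\eta=k/(t+1)$. Maximality gives
$$(k/\eta)\log(e\eta)>\log d-1\ge k/(2\kappa).$$
Hence $k/t\le2\eta=O(\kappa\log(2\kappa))$. Now apply Theorem 3.2. ∎

Like the graph of [14], these instances are very large compared with $k$. A second scheme gives polynomial size at the price of a smaller exponent. Its threshold argument follows Li and Laekhanukit [8], and a product form of their instance also appears in [1].

**Theorem 5.2.** *For all integers $t\ge3$ and $m\ge1$, there is an acyclic instance of depth $7$ with $k=(2048t)^m$ terminals and $n=2^{O(tm)}$ vertices in which every tree has density at least $e^{m/128}$. In this instance, $LP(\mathcal F_t\cup\mathcal F')\le3k$ for every set $\mathcal F'$ of at most $2^{tm}$ features.*

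*Proof.* A slot is a pair $(\iota,h)$ with $\iota\in[128t]^m$ and $h\in\{0,\dots,15\}^m$. Let $J$ consist of the slots in which $h$ has at least $m/8$ zeros. For each other word $h$, let $B_h$ consist of the slots with second component $h$. Thus $g\le16^m$ and $|B_h|=k/16^m\le k/g$. Put $X_h=S$, $L=1$ and $\alpha=e^{m/128}$.

Let $\Gamma$ be a product of symmetric groups on $\{0,\dots,15\}$, one for each $(p,i)\in[m]\times[128t]$. Factor $(p,i)$ acts on the $p$th symbol of the second component in the slots with $\iota_p=i$.

Apply Lemma 5.1 with $\theta=tm$, indexing the coordinates by the same pairs. Component $(p,i)$ of $\pi_{h,1}(y)$ is the transposition of $0$ and $h_p$ if $y_{p,i}=1$ and $h_p\ne0$. Otherwise it is the identity. This defines a homomorphism. The image of a slot depends on at most $m$ coordinates of $y$, which gives (A).

A uniform word has $m/16$ zeros on average, so Hoeffding's inequality gives $|J|\le ke^{-m/128}$. Now fix a nonzero $y\in W$ and choose $(\iota,h)\in B_h$ uniformly. The word of its image under $\pi_{h,1}(y)$ has at least $\sum_py_{p,\iota_p}$ zeros. This is a sum of $m$ independent bits with expectation at least $m/4$. So the image lies outside $J$ with probability at most $e^{-m/32}\le1/\alpha$. This proves (B), and Lemma 4.3 gives the density bound.

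Since $D=2^{5tm}$ and $\alpha g\le17^m$, the last term in Lemma 4.2 is at most $4k\cdot17^m2^{-3tm}\le k$. Finally, $|\Gamma|=(16!)^{128tm}$ gives the size bound. ∎

Given a constant $C$, fix $t\ge 3$ with $2^t\ge(2048t)^C$. Then $2^{tm}\ge k^C$ and $n=k^{O(1)}$. As $m$ grows, every local relaxation of width $k^C$ has gap $n^{\Omega(1)}$ on these instances.

**Remark:** The lower bounds extend in three ways.

1. Add every missing edge (other than into $r$ or out of a terminal) with weight $\alpha k$. Lemma 4.3 still holds. Each pattern used in Lemma 4.2 now extends to a tree spanning $S$, using direct edges from the root and to the terminals. The solution therefore satisfies every linear inequality on the edges at one vertex that is valid for actual Steiner trees.

2. Formulations such as that of Filipecki and Van Vyve [4] look along paths, so one may wish to require joint patterns on every connected set of at most $\ell$ vertices. Subdivide each edge of our graph with $\ell$ new vertices, keeping its total weight. Each such set then contains at most one original vertex, whose labels can be copied along the incident paths. A set inside a path can take its label from either end. The bounds in terms of $k$ are unchanged.

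3. Theorem 5.1 bounds the rank of dual certificates. Let $t\ge\log k$, and let a matrix $P(v,N)$, indexed by vertices and nonempty terminal sets, satisfy the conditions of Lemma 2.1 with $\beta=1$. These are the Dreyfus–Wagner inequalities. If its rank is at most $2^t$, take a basis of its rows as $\mathcal F'$. It follows that $P(r,S)\le3k$.

**Comment:** Theorem 3.2 concerns the gap, and we make no claim about the time needed to solve its relaxation. Its features depend on how the terminals branch. We do not know whether common flows alone achieve a gap near $\sqrt{k/t}$, or whether the logarithmic factor in Corollary 5.1 can be removed.
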